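# How Many Winning Tickets Are Enough? The Optimal Dimension-Free Pruning Rate at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a deep network be pruned, if the guarantee may not depend on its width, its input dimension or its data? We determine the optimal exponent for mean-field networks with bounded parameters. With $n$ neurons kept per layer, the worst-case squared error decays with exponent $\alpha^*=\kappa^{-1}(\min\{\rho/R,1\})\in[1,2]$. Here $\rho$ is the half-width of the strip in which the activation is analytic, $R$ is the scale of the pre-activations, and $\kappa$ is a universal function given by a variational formula. The exponent is the same at every depth, and one efficient algorithm attains it for every $\rho>0$ without knowing $\rho$ or $R$. For residual networks, even the total number of neurons needed is independent of the depth. In particular, a GELU residual network of any depth, width and dimension has a subnetwork with $O(\varepsilon^{-1}\log(1/\varepsilon))$ neurons in total and root-mean-square error $\varepsilon$.

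## 1 Introduction

Trained networks usually have far more neurons than they need. A theory of pruning should say which networks can be pruned, how many neurons a given accuracy requires, and how to find them. These are the questions raised by Ye, Wu and Liu (Ye et al., 2020b).

The baseline is random sampling, which keeps $n$ neurons per layer at squared error $O(n^{-1})$ (Pisier, 1981; Barron, 1993; Liebenwein et al., 2020). Ye et al. (2020a) obtained $O(n^{-2})$ for one hidden layer by greedy selection. Ye et al. (2020b) obtained $O(e^{-cn})$ for deep networks by *local imitation*, which matches the output of the layer being pruned. They also proposed *global imitation*, which matches the output of the whole network. They proved an $O(n^{-2})$ rate for it when the later layers are nearly an isometry, up to scale.

These faster rates have constants that depend on the instance. The exponential bound is $(1-\lambda^2/D^2)^n$, where $D$ is the diameter of the convex hull of the $N$ neurons and $\lambda$ is the distance from their mean to its relative boundary. For affinely independent neurons $\lambda\le D/N$, so this factor is at least $1-1/N$ for every $n\le N$. Width-free bounds have since been obtained for analytic activations (Wang et al., 2026b), but they need about $\log^d(1/\varepsilon)$ neurons in input dimension $d$. None of these results says what can be guaranteed for a wide, deep network on high-dimensional data.

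This paper answers that question (see Table 1).

1. We find the exact dimension-free exponent for essentially every activation and every weight scale. It depends on them only through the ratio $\rho/R$.
2. The exponent does not depend on the depth. It is attained by a new form of global imitation, with no isometry assumption. Local imitation cannot beat $n^{-1}$ in the worst case.
3. For residual networks the same exponent holds with $n$ the total number of neurons, and with constants independent of the depth.

| | Squared error | Free of width, dimension and data | Deep net |
|---|---|---|---|
| Sampling | $n^{-1}$ | yes | yes |
| Ye et al. (2020a) | $n^{-2}$ | no | no |
| Ye et al. (2020b) | $e^{-cn}$ | no | yes |
| Karnin and Liberty (2019), small weights | $d\,n^{-2}$ | no | no |
| Wang et al. (2026b), weights refitted | $e^{-cn^{1/d}}$ | no | yes |
| This paper | $n^{-\alpha^*+o(1)}$, optimal | yes | yes |

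*Table 1: Guarantees for reducing a network to width $n$. The fourth and fifth rows hold in the uniform norm.*

**Notation.** We write $\Omega_N$ for the probability simplex in $\mathbb R^N$ and $\|A\|_0$ for the number of nonzero entries of $A$. For an $m\times k$ matrix $M$, let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M/\sqrt{mk}$, padded with zeros, and let
$$\|M\|_p=\Big(\sum_i s_i(M)^p\Big)^{1/p}.$$
Thus $\|M\|_2$ is the root-mean-square entry. For real $M$, the factorization norm $\gamma_2(M)$ is the least value of $\max_j\|u_j\|\cdot\max_i\|w_i\|$ over representations $M_{ji}=\langle u_j,w_i\rangle$ in Euclidean space. We write $\varphi[M]$ for $\varphi$ applied entrywise and $\odot$ for the entrywise product. Throughout, $p=2/\alpha$.

## 2 Background and Method

**Problem Setup.** Consider $L$ hidden layers of arbitrary widths $N_1,\dots,N_L$. For $A=(A^1,\dots,A^L)$ with $A^\ell\in\Omega_{N_\ell}$, define
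$$
h^1_i=\sigma(\langle w_i,x\rangle+b_i^1),\qquad
h^\ell_i=\sigma\Big(\sum_{i'}A^{\ell-1}_{i'}W^\ell_{ii'}h^{\ell-1}_{i'}+b^\ell_i\Big),\qquad
f_A(x)=\sum_iA^L_iv_ih^L_i. \tag{1}
$$
The original network $F$ is $f_A$ with every $A^\ell$ uniform. This covers fully connected networks in the mean-field scaling. It also covers compositions of layers $z\mapsto\frac1N\sum_ia_i\sigma(\langle w_i,z\rangle+b_i)$ with vector outputs, as in Ye et al. (2020b), by taking $W^\ell_{ii'}=\langle w_i^\ell,a_{i'}^{\ell-1}\rangle$.

As in that paper, pruning means choosing $A$ with $\|A^\ell\|_0\le n$ for all $\ell$. No other parameter changes. On data $x^{(1)},\dots,x^{(m)}$, the discrepancy is
$$\mathbb D[f,F]=\frac1m\sum_{j=1}^m\big(f(x^{(j)})-F(x^{(j)})\big)^2 .$$

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is locally Lipschitz. Near some point $t_*$ it is continuously differentiable, with $\sigma'(t_*)\neq0$.

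**Assumption 2.** All of $\|x^{(j)}\|,\|w_i\|,|W^\ell_{ii'}|,|v_i|,|b_i^\ell|$ are at most $B$. For each $\ell$, the $m\times N_\ell$ matrix $P^\ell$ of pre-activations of $F$ on the data, without the biases, satisfies $\gamma_2(P^\ell)\le R$.

The second condition holds if, in each layer, the largest norm of an incoming weight vector times the largest norm of an input to that layer is at most $R$. For $\ell\ge2$ these are root-mean-square norms. The first condition always implies the second for some $R=R(\sigma,B,L)$.

Let $E_n(L,B,R)$ be the supremum of
$$\min\{\mathbb D[f_A,F]:\ \|A^\ell\|_0\le n\text{ for all }\ell\}$$
over all input dimensions, widths, parameters and datasets that satisfy Assumption 2.

### 2.1 The Optimal Exponent

Let $\rho\in[0,\infty]$ be the supremum of the $r$ for which $\sigma$ extends holomorphically to the strip $|\operatorname{Im}\zeta|<r$, with $\rho=0$ if there is no such strip. For $1\le\alpha\le2$ define
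$$
\kappa(\alpha)=\sup_{P\ne0}\frac{\log\big\|\exp[\mathrm iP]\big\|_{2/\alpha}}{\gamma_2(P)}, \tag{2}
$$
where $P$ ranges over real matrices of all sizes. This function does not involve $\sigma$.

**Proposition 1.** *The function $\kappa$ is a continuous, convex, increasing bijection from $[1,2]$ to $[0,1]$, and*
$$
\sup_{0<\theta<\pi/2}\frac{\alpha}{2\theta}\log\big(\cos^{2/\alpha}\theta+\sin^{2/\alpha}\theta\big)\ \le\ \kappa(\alpha)\ \le\ \sup_{t>0}\frac{\sinh((\alpha-1)t)}{\cosh t}\ \le\ \alpha-1 .
$$

**Theorem 1 (Optimal Exponent).** *Under Assumption 1, for every depth $L\ge1$ and every $R>0$,*
$$
\sup\big\{\alpha:\ E_n(L,B,R)=O(n^{-\alpha})\text{ for every }B\big\}\ =\ \alpha^*:=\kappa^{-1}\big(\min\{\rho/R,1\}\big).
$$
*If $R<\rho$, then $E_n(L,B,R)=\Theta(n^{-2})$ for all sufficiently large $B$.*

| Activation | $\rho$ | Exponent at every depth |
|---|---|---|
| GELU, erf, sine | $\infty$ | $2$ |
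| sigmoid, softplus, SiLU | $\pi$ | $2$ for $R\le\pi$, then $\kappa^{-1}(\pi/R)$ |
| tanh | $\pi/2$ | $2$ for $R\le\pi/2$, then $\kappa^{-1}(\pi/(2R))$ |
| ReLU, leaky ReLU, ELU | $0$ | $1$ |

*Table 2: Theorem 1 for common activations.*

**Remark.** We have no closed form for $\kappa$, but Proposition 1 locates it well. It gives $\alpha^*\ge1+\min\{\rho/R,1\}$. With $\theta=1/4$ it gives $0.324\le\kappa(3/2)\le2^{-3/2}<0.354$. Hence the exponent of tanh networks equals $3/2$ at some $R$ between $4.44$ and $4.85$.

### 2.2 Pruning with Balanced Global Imitation

If the neurons of a layer write in orthogonal directions, keeping $n$ of them must move the layer's output by order $n^{-1/2}$. We allow a displacement of this size. Through smooth later layers, its second-order effect on the network's output is only of order $1/n$. It therefore suffices to cancel its first-order effect, while keeping the displacement no larger than a random one.

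**Algorithm 1 (Balanced Global Imitation).** The input is a weight vector $A\in\Omega_N$ of the current network and a target $n\ge16$. While $\|A\|_0>n$:

1. Let $I$ index the $k=\lceil\|A\|_0/2\rceil$ smallest positive entries of $A$.
2. Compute the $m\times k$ matrix $S_{ji}=A_i\,\partial f_A(x^{(j)})/\partial A_i$, for $i\in I$.
3. Let $V$ be the space of $y\in\mathbb R^I$ that satisfy $\sum_iA_iy_i=0$ and are orthogonal to the top $\lfloor k/8\rfloor$ eigenvectors of $S^\top S$.
4. Draw a standard Gaussian $g\in\mathbb R^I$, and let $y$ be the point of $V\cap[-1,1]^I$ nearest to $4g$. Redraw until at least $k/8$ coordinates of $y$ equal $-1$.
5. Replace $A_i$ by $A_i(1+y_i)$ for $i\in I$.

**Algorithm 2 (Layer-wise Prune).** Starting from $F$, apply Algorithm 1 to $A^L,A^{L-1},\dots,A^1$, in this order.

Each layer takes $O(\log N)$ rounds. A round needs one backward pass per data point, one eigendecomposition, and on average at most seven convex quadratic programs.

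**Theorem 2 (Convergence Rate).** *Let $1\le\alpha\le2$ and $\kappa(\alpha)R<\rho$. Under Assumption 2, Algorithm 2 returns a network with at most $n$ neurons per layer and*
$$\mathbb E\,\mathbb D[f_A,F]\le Cn^{-\alpha},$$
*where $C$ depends only on $\sigma,\alpha,B,R,L$.*

### 2.3 No Method Has a Better Exponent

**Theorem 3 (Lower Bounds).** *Let Assumption 1 hold, and fix $L\ge1$ and $R>0$.*

*(a) There are $B$ and $c>0$ such that $E_n(L,B,R)\ge cn^{-2}$ for all $n$.*

*(b) Let $1<\alpha\le2$ and $\kappa(\alpha)R>\rho$. There are $B$ and $c>0$ such that $E_n(L,B,R)\ge c(n\log n)^{-\alpha}$ for infinitely many $n$.*

*(c) In the setting of (b), for infinitely many $k$ there are a dataset in dimension $O(\log k)$ and a single hidden layer of $k$ neurons, satisfying Assumption 2, with the following property. For every family of $2^k$ functions, some output weights $v\in[-1,1]^k$ give a network whose discrepancy from each member of the family exceeds $k^{-\alpha}$.*

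Part (c) applies to every compression scheme. For example, a one-hidden-layer student of width $n$ in this dimension, with $O(\log k)$-bit weights, is described by $O(n\log^2k)$ bits. So when $R>\rho$, retraining such a student cannot improve the exponent.

**Local vs Global Imitation.** The next statement applies to local imitation with any deterministic tie-breaking, even if its optimization problem is solved exactly.

**Proposition 2.** *Let Assumption 1 hold and fix $R>0$. Consider a deterministic rule that prunes a vector-valued layer $F_1$ to $n$ neurons using only $F_1$ and the data. There is a network $F_2\circ F_1$ satisfying Assumption 2, with $F_2$ a single neuron, on which the rule has discrepancy at least $c/n$. Here $B$ and $c>0$ depend only on $\sigma$ and $R$.*

### 2.4 Pruning Residual Networks of Unbounded Depth

Let $N$ neurons be partitioned into blocks $I_1,\dots,I_L$, and let a single vector $A\in\Omega_N$ weight all of them:
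$$
z_0=x,\qquad z_\ell=z_{\ell-1}+\sum_{i\in I_\ell}A_ia_i\,\sigma(\langle w_i,z_{\ell-1}\rangle+b_i),\qquad f_A(x)=\langle v,z_L\rangle. \tag{3}
$$
The original network $F$ has uniform $A$, which is the usual $1/(\text{depth}\times\text{width})$ scaling. A block that loses all its neurons becomes the identity. Let $\ell(i)$ be the block of neuron $i$, and let $P_{ji}=\langle w_i,z_{\ell(i)-1}(x^{(j)})\rangle$, computed in $F$.

**Theorem 4 (Depth-Free Pruning).** *Let $\sigma$ be Lipschitz, and let $\|x^{(j)}\|,\|a_i\|,\|w_i\|,\|v\|,|b_i|\le B$. Then $\gamma_2(P)$ is bounded in terms of $\sigma$ and $B$ alone. Suppose $\gamma_2(P)\le R$, $1\le\alpha\le2$ and $\kappa(\alpha)R<\rho$. Then Algorithm 1 returns a network with at most $n$ neurons in total and*
$$\mathbb E\,\mathbb D[f_A,F]\le C\big(n^{-\alpha}+n^{-2}\log^2n\big),$$
*where $C$ depends only on $\sigma,\alpha,B,R$.*

For GELU we have $\rho=\infty$, so $\alpha=2$ is always allowed.

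**Remark.** The exponent $\alpha^*$ is optimal here too. Add a coordinate direction $e_0$ orthogonal to the data and to all $w_i$, and put $a_i=v_ie_0$ and $v=e_0$. Then (3) is a one-hidden-layer network for any partition into blocks, and Theorem 3 applies.

## 3 Related Work

**Greedy Method.** The formulation by convex reweighting and the distinction between local and global imitation come from Ye et al. (2020b). Their theorems concern a fixed instance and are consistent with our lower bounds. Theorem 2 obtains their global rate $n^{-2}$, for $R<\rho$, by a different algorithm and without their geometric assumptions.

**Discrepancy and Thinning.** Repeatedly eliminating a constant fraction of points is a classical discrepancy method. Matoušek (1996) and Siegel (2023) used it for shallow ReLU networks in fixed dimension, the latter with unequal weights. The Gaussian projection in step 4 is due to Rothvoss (2017). Karnin and Liberty (2019) balanced Taylor features to compress sums of analytic functions of inner products. Kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025) gives nearly $n^{-2}$ squared error on finite query sets. For one hidden layer and $R<\rho$, our upper bound is essentially a consequence of these ideas. Our contributions are the exact exponent for all $\rho/R$ and its independence of depth.

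**Compression of Deep Networks.** Wang et al. (2026a,b) obtain polylogarithmic widths in fixed dimension, and the second paper also processes layers from last to first. El Cheairi et al. (2025) analyze randomized greedy compression of wide perceptrons. Chizat (2025) showed that depth times width acts as a Monte Carlo sample size in residual networks. Theorem 4 improves on the Monte Carlo exponent by choosing the neurons. The strong lottery ticket literature (Malach et al., 2020) treats a different problem, in which a random network is pruned to fit a separate target.

**Tools for the Exponent.** Our converse uses the principle, due to Helson et al. (1959), that exponential growth of the norms of $e^{\mathrm i\omega P}$ forces operating functions to be analytic. We need a version with the sharp strip width. The volume argument is a relative of the determinant bound of Lovász et al. (1986). The upper bound in Proposition 1 adapts the entangling-rate calculation of Dür et al. (2001) to Schatten norms.

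## 4 Conclusion

The dimension-free pruning exponent is determined by $\rho/R$. It lies between the sampling exponent $1$ and the exponent $2$, and global imitation attains it at every depth.

The results concern mean-square error in the bounded mean-field regime. Their constants can grow quickly with $B$ and $R$, and with $L$ in Theorem 2. We have not tested the algorithm experimentally. A closed form for $\kappa$ remains open.

# Appendix

Constants $C$ and $c$ may change from line to line. They never depend on $n$, on the widths, on the dimension or on the data. For a bias vector $b$, the matrix $P+b$ has entries $P_{ji}+b_i$. A scalar $b$ is added to every entry.

## Technical Lemmas

**Lemma 1.** *The quantity $\gamma_2$ is a norm. It bounds every entry and does not increase when rows or columns are deleted or repeated. Moreover, for $p\ge1$,*
$$\gamma_2(Q\odot Q')\le\gamma_2(Q)\gamma_2(Q'),\qquad \|Q\odot M\|_p\le\gamma_2(Q)\|M\|_p,\qquad s_k(M)\le k^{-1/p}\|M\|_p .$$

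These facts are classical. The middle inequality follows from Ando et al. (1987).

**Lemma 2.** *Let $V\subseteq\mathbb R^k$ be a subspace with $\dim V\ge3k/4$. Let $g$ be standard Gaussian, and let $y$ be the projection of $4g$ onto $V\cap[-1,1]^k$. With probability at least $1/7$, at least $k/8$ coordinates of $y$ equal $-1$. Conditionally on this event, for any fixed Euclidean vectors $\xi_i$,*
$$\Big(\mathbb E\Big\|\sum_iy_i\xi_i\Big\|^4\Big)^{1/4}\le10\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.$$

The next two lemmas identify the threshold $\kappa(\alpha)R=\rho$.

**Lemma 3.** *If $\kappa(\alpha)R<\rho$, then $\|\sigma[P+b]\|_p\le C(\sigma,\alpha,B,R)$ whenever $\gamma_2(P)\le R$ and all $|b_i|\le B$.*

**Lemma 4.** *Let $\sigma$ be locally Lipschitz and let $\kappa(\alpha)R>\rho$. There are $T,\eta>0$ and an integer $q$ such that the following holds for infinitely many $K$. There are a scalar $|b|\le T$ and a $q^K\times q^K$ matrix $P_{ji}=\langle x^{(j)},w_i\rangle$, with all vectors in $\mathbb R^{qK}$ and of norm at most $\sqrt R$, such that*
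$$\|\sigma[P+b]\|_p\ge e^{\eta K}.$$

## Proof of Main Theorems

### Proof of Theorem 2

**The later layers.** For all weights in the simplices, the activations and pre-activations in (1) are bounded by a constant, by induction on the layer. Since $\rho>0$, the derivatives $\sigma'$ and $\sigma''$ are bounded on the relevant interval.

Consider the pruning of layer $\ell$, and condition on $A^{\ell+1},\dots,A^L$. The earlier layers are still unpruned, so the activation matrix of layer $\ell$ is $h=\sigma[P^\ell+b^\ell]$. Write $A$ for $A^\ell$. Then
$$f_A(x^{(j)})=H(u_j),\qquad u_j=\sum_iA_ih_{ji}a_i .$$
For $\ell=L$, here $a_i=v_i$ and $H$ is the identity. For $\ell<L$, the vector $a_i$ is column $i$ of $W^{\ell+1}$ restricted to the support of $A^{\ell+1}$. We give this space the Euclidean norm $\|u\|^2=\sum_rA^{\ell+1}_ru(r)^2$. In both cases $\|a_i\|\le B$.

Move $u$ along a segment $u+te$ between two values attained on the simplex. For $\ell<L$, each pre-activation of layer $\ell+2$ (or the output, if $\ell+1=L$) has, up to its bias, the form
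$$\sum_rA_r^{\ell+1}W_r\,\sigma\big(u(r)+te(r)+b_r\big),\qquad |W_r|\le B .$$
Its first derivative in $t$ is at most $C\|e\|$ in absolute value, and its second is at most $C\|e\|^2$. By the chain rule, these two bounds pass to each later layer. Hence
$$\|\nabla H(u)\|\le C,\qquad |H(u+e)-H(u)-\langle\nabla H(u),e\rangle|\le C\|e\|^2. \tag{4}$$

**One round.** Condition on the past. At least $k$ entries of $A$ are as large as the largest entry in $I$, so $A_i\le1/k$ on $I$. Since $k\ge8$, we have $\dim V\ge k-k/8-1\ge3k/4$, and Lemma 2 applies. The updated vector $A'$ lies in the simplex, and $\|A'\|_0\le\frac{15}{16}\|A\|_0$.

Put $e_j=\sum_{i\in I}y_iA_ih_{ji}a_i$. By (4) and Lemma 2,
$$f_{A'}(x^{(j)})-f_A(x^{(j)})=(Sy)_j+O(\|e_j\|^2),\qquad \mathbb E\|e_j\|^4\le Ck^{-2}.$$
Since $y\in V$ and $\|y\|^2\le k$,
$$\frac{\|Sy\|}{\sqrt m}\le k\,s_{\lfloor k/8\rfloor+1}(S). \tag{5}$$
Now $S=Q\odot h_I$, where $h_I$ consists of the columns of $h$ in $I$ and $Q_{ji}=\langle\nabla H(u_j),A_ia_i\rangle$. By (4), $\gamma_2(Q)\le C/k$. Lemmas 1 and 3 give $\|S\|_p\le C/k$, so the right side of (5) is at most $Ck^{-\alpha/2}$. As $\alpha\le2$,
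$$\mathbb E\,\mathbb D[f_{A'},f_A]\le Ck^{-\alpha}.$$

**Summing the rounds.** Put $n_t=(16/15)^tn$. For each $t\ge0$, at most one round starts with $\|A\|_0\in(n_t,n_{t+1}]$. Call it round $t$, and count its change as zero if it does not occur. It has $k\ge n_t/2$. By Minkowski's inequality, the total change of the output, measured by $(\mathbb E\,\mathbb D)^{1/2}$, is at most
$$\sum_{t\ge0}Cn_t^{-\alpha/2}\le Cn^{-\alpha/2}.$$
Adding over the $L$ layers finishes the proof. ∎

### Proof of Theorem 3

It suffices to treat $L=1$. To reach depth $L$, append $L-1$ layers, each consisting of the single neuron $t\mapsto\sigma(t_*+\epsilon t)$. Pruning cannot change these layers. For a small constant $\epsilon$, they satisfy Assumption 2 and are bi-Lipschitz on the bounded range of their possible inputs. They therefore change discrepancies by at most a constant factor.

**(a)** Choose $0<r\le R$ with $\delta=\sigma(t_*+r)-\sigma(t_*)\ne0$. Take $N=m=2n$, and with the standard basis of $\mathbb R^N$ put $x^{(j)}=e_j$, $w_i=re_i$, $b_i=t_*$ and $v_i=1$. Then
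$$f_A(x^{(j)})-F(x^{(j)})=\delta\,(A_j-1/N).$$
At least half of the $A_j$ vanish, so $\mathbb D[f_A,F]\ge\delta^2/(8n^2)$.

**(c)** Let $h=\sigma[P+b]$ be given by Lemma 4, with $K$ large, and put $M=q^K$. There is an index $k$ with
$$s_k(h)^2\ge100\,e^{\eta K}k^{-\alpha}.$$
Otherwise $\|h\|_p^p\le100\,e^{p\eta K/2}(1+K\log q)<e^{p\eta K}$. The entries of $h$ are bounded, so $ks_k^2\le C$, and therefore $k^{\alpha-1}\ge ce^{\eta K}$. Thus $k\to\infty$ with $K$, and the dimension $qK$ is $O(\log k)$.

Give $\mathbb R^M$ the root-mean-square norm. The Gram matrix of the columns $h_i$ is $\Gamma=h^\top h/M$, with eigenvalues $Ms_i^2$. The sum of its $k\times k$ principal minors is the $k$-th elementary symmetric polynomial of these eigenvalues, which is at least $M^ks_k^{2k}$. There are at most $M^k/k!$ such minors. So some set $I$ of $k$ columns has
$$\det\Gamma_I\ge k!\,s_k^{2k}\ge(ks_k^2/e)^k .$$

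The networks $F_v=\frac1k\sum_{i\in I}v_ih_i$, for $v\in[-1,1]^I$, thus fill a parallelepiped of $k$-dimensional volume at least $(2s_k/\sqrt{ek})^k$. A ball of radius $\varepsilon=k^{-\alpha/2}\le s_k/10$, with any center, meets it in volume at most $(\varepsilon\sqrt{2\pi e/k})^k$. The number of such balls needed to cover it is at least
$$\Big(\frac{2s_k}{e\sqrt{2\pi}\,\varepsilon}\Big)^k\ge\Big(\frac{20}{e\sqrt{2\pi}}\Big)^k>2^k .$$

**(b)** Use the same neurons, and let $n=\lfloor k/(5\log_2k)\rfloor$. Every pruning of every $F_v$ has the form $\sum_ic_ih_i$, with $|c_i|\le1$ and at most $n$ nonzero coefficients. Round these coefficients to multiples of $k^{-3}$. This changes the function by at most $Ck^{-2}\le\varepsilon/2$, and it leaves at most $(k(2k^3+1))^n\le2^k$ functions. By (c), some $F_v$ has discrepancy at least $\varepsilon^2/4\ge c(n\log n)^{-\alpha}$ from all of its prunings. ∎

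### Proof of Theorem 1

The exponent $1$ is always attainable. Going from the last layer to the first, let $A^\ell$ be the empirical measure of $n$ independent uniform neurons. In the notation of the proof of Theorem 2, this moves $u_j$ by a vector of mean square norm at most $C/n$. Local Lipschitz continuity of $\sigma$ makes $H$ Lipschitz on the attainable values. Hence $E_n\le C/n$.

By Proposition 1, every $\alpha\in[1,\alpha^*)$ satisfies $\kappa(\alpha)R<\rho$, so it is attainable by Theorem 2. Every $\alpha\in(\alpha^*,2]$ satisfies $\kappa(\alpha)R>\rho$, so Theorem 3(b) excludes all exponents larger than $\alpha$. Theorem 3(a) excludes exponents larger than $2$. The supremum is therefore $\alpha^*$.

If $R<\rho$, Theorem 2 applies with $\alpha=2$, and Theorem 3(a) matches it. ∎

### Proof of Theorem 4

**Bounds independent of depth.** Fix any $A\in\Omega_N$. Let $\mu_\ell=\sum_{i\in I_\ell}A_i$ and $\varphi_i(z)=a_i\sigma(\langle w_i,z\rangle+b_i)$. Since
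$$1+\|z_\ell\|\le(1+C\mu_\ell)(1+\|z_{\ell-1}\|)\quad\text{and}\quad\sum_\ell\mu_\ell=1,$$
all states and all activations $h_{ji}$ are bounded. The gradients $\pi_\ell=\partial f_A/\partial z_\ell$ satisfy
$$\pi_L=v,\qquad \pi_{\ell-1}=\pi_\ell+\sum_{i\in I_\ell}A_i\,D\varphi_i(z_{\ell-1})^\top\pi_\ell, \tag{6}$$
so they are bounded too. Unrolling (3) gives
$$\langle w_i,z_{\ell(i)-1}(x^{(j)})\rangle=\langle w_i,x^{(j)}\rangle+\sum_{i'}A_{i'}\,h_{ji'}\cdot\mathbb 1\{\ell(i')<\ell(i)\}\langle w_i,a_{i'}\rangle .$$
As a matrix in $(j,i)$, the sum is a convex combination of bounded rank-one matrices. This bounds $\gamma_2(P)$. Unrolling (6) in the same way shows that the matrix $\langle\pi_{\ell(i)}(x^{(j)}),a_i\rangle$ has $\gamma_2$ at most $C$.

**Displacement in one round.** Condition on the past, fix a data point, and set $y_i=0$ outside $I$. As before, $A_i\le1/k$ on $I$, and Lemma 2 applies. Let $e_\ell$ be the change of $z_\ell$, and put
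$$e_*=\max_\ell\|e_\ell\|,\qquad \Delta_\ell=e_\ell-e_{\ell-1},\qquad \xi_\ell=\sum_{i\in I_\ell}A_iy_i\varphi_i(z_{\ell-1}).$$
Since $A_i'\le2A_i$,
$$\|\Delta_\ell-\xi_\ell\|\le C\mu_\ell\|e_{\ell-1}\|. \tag{7}$$
The discrete Grönwall inequality gives $e_*\le C\max_\ell\|\xi_1+\dots+\xi_\ell\|$.

Order $I$ by blocks. Every prefix of $I$ is a disjoint union of dyadic intervals, with at most one of each length $2^r\le k$. There are at most $k/2^r$ intervals of that length. By Lemma 2, the sum of $A_iy_i\varphi_i$ over any one of them has $L^4$ norm at most $C2^{r/2}/k$. Therefore
$$\|e_*\|_{L^4}\le C\sum_{2^r\le k}(k/2^r)^{1/4}\,2^{r/2}/k\le Ck^{-1/2}. \tag{8}$$

**The nonlinear term.** Put $\beta_\ell=\sum_{i\in I_\ell}A_iy_i\,D\varphi_i(z_{\ell-1})^\top\pi_\ell$. Taylor's formula and (6) give
$$\langle\pi_\ell,e_\ell\rangle-\langle\pi_{\ell-1},e_{\ell-1}\rangle=\langle\pi_\ell,\xi_\ell\rangle+\langle\beta_\ell,e_{\ell-1}\rangle+O(\mu_\ell e_*^2).$$
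Summing over $\ell$,
$$f_{A'}(x^{(j)})-f_A(x^{(j)})=(Sy)_j+\sum_{\ell'<\ell}\langle\beta_\ell,\Delta_{\ell'}\rangle+O(e_*^2). \tag{9}$$
For a set $J$ of blocks, write $\mu_J,\beta_J,\Delta_J$ for the sums over $J$. By Lemma 2, (7) and (8), both $\beta_J$ and $\Delta_J$ have $L^4$ norm at most $C\sqrt{\mu_J/k}$.

Ignore blocks of zero mass, and place block $\ell$ at the point $\mu_1+\dots+\mu_\ell\in(0,1]$. Bisect $(0,1]$ repeatedly, for $\lceil\log_2k\rceil$ levels. The pairs $\ell'<\ell$ that are first separated at a given level contribute $\sum\langle\beta_J,\Delta_{J'}\rangle$, where $(J',J)$ runs over left and right siblings at that level. This sum has $L^2$ norm at most
$$\frac Ck\sum\sqrt{\mu_J\mu_{J'}}\le\frac Ck .$$
For pairs that are never separated, use $\|\beta_\ell\|\le C\mu_\ell$ and $\|\Delta_{\ell'}\|\le C\mu_{\ell'}$. For fixed $\ell'$, the later blocks in the same finest interval have total mass at most $1/k$. These pairs thus contribute at most $C/k$. Together with (8), this bounds the $L^2$ norm of the last two terms in (9) by $Ck^{-1}\log k$.

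**The linear term.** We have $S=Q\odot h_I$ with $\gamma_2(Q)\le C/k$, where $h$ is now the current activation matrix. Let $h^0=\sigma[P+b]$ be the original one. Let $\delta$ be the root-mean-square, over the data, of the largest displacement of any state from its value in $F$. Then $\|h_I-h_I^0\|_2\le C\delta$.

Split $S=Q\odot h^0_I+Q\odot(h_I-h^0_I)$. By Weyl's inequality, the singular value in (5) is at most the sum of the singular values of index $\lfloor k/16\rfloor+1$ of the two parts. Apply Lemmas 1 and 3 to the first part, and Lemma 1 with exponent $2$ to the second. This gives
$$\|Sy\|/\sqrt m\le Ck^{-\alpha/2}+Ck^{-1/2}\delta .$$

Label the rounds by $t$ as in the proof of Theorem 2. Only rounds $t'>t$ precede round $t$. By (8), the value of $\delta$ at round $t$ has $L^2$ norm at most $\sum_{t'>t}Cn_{t'}^{-1/2}\le Cn_t^{-1/2}$. So round $t$ contributes at most $C(n_t^{-\alpha/2}+n_t^{-1}\log n_t)$ to $(\mathbb E\,\mathbb D)^{1/2}$. Summing over $t$ finishes the proof. ∎

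### Proof of Proposition 1

**Lower bound.** The matrix $P=\theta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ has $\gamma_2(P)=\theta$. The normalized singular values of $\exp[\mathrm iP]$ are $\cos\theta$ and $\sin\theta$. This gives the first inequality. It shows that $\kappa(\alpha)>0$ for $\alpha>1$ and, letting $\theta\to0$, that $\kappa(2)\ge1$.

**Upper bound.** Let $1<\alpha<2$, and let $\bar\kappa=\sup_t\sinh((\alpha-1)t)/\cosh t$. Convexity of $\sinh$ on $[0,\infty)$ gives $\bar\kappa\le\alpha-1$. For $s\ge s'>0$, the substitution $s'/s=e^{-\alpha t}$ gives
$$|s^{p-1}s'-s'^{\,p-1}s|\le\bar\kappa\,(s^p+s'^{\,p}), \tag{10}$$
and this also holds for $s'=0$.

Repeating all rows equally often, and likewise all columns, we may assume that $P$ is a $q\times q$ matrix. Put $\gamma=\gamma_2(P)$, and write $P_{jk}=\sum_\nu u_\nu(j)w_\nu(k)$ with $\sum_\nu u_\nu(j)^2\le\gamma$ and $\sum_\nu w_\nu(k)^2\le\gamma$.

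Let $M(t)=\exp[\mathrm itP]/q=U\Sigma V^*$ be a singular value decomposition, and let $\Phi(t)=\sum_js_j^p$. Define the Hermitian matrices
$$X_\nu=U^*\operatorname{diag}(u_\nu)U,\qquad Y_\nu=V^*\operatorname{diag}(w_\nu)V,$$
and put $c_{jk}=\sum_\nu(X_\nu)_{jk}(Y_\nu)_{kj}$. Then $c_{kj}=\overline{c_{jk}}$. Since $\sum_\nu X_\nu^2$ and $\sum_\nu Y_\nu^2$ are at most $\gamma$ times the identity, Cauchy–Schwarz gives $\sum_k|c_{jk}|\le\gamma$.

Schatten norms are differentiable away from zero for $p>1$, and $U^*M'V=\mathrm i\sum_\nu X_\nu\Sigma Y_\nu$. Hence, by (10),
$$
\begin{aligned}
\Phi'&=p\operatorname{Re}\operatorname{tr}(\Sigma^{p-1}U^*M'V)
=-p\sum_{j<k}\big(s_j^{p-1}s_k-s_k^{p-1}s_j\big)\operatorname{Im}c_{jk}\\
&\le p\bar\kappa\sum_js_j^p\sum_k|c_{jk}|\le p\bar\kappa\gamma\,\Phi .
\end{aligned}
$$
As $\Phi(0)=1$, we get $\|\exp[\mathrm iP]\|_p\le e^{\bar\kappa\gamma}$, so $\kappa(\alpha)\le\bar\kappa$.

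**Shape.** We have $\kappa(1)=0$, because $\|\exp[\mathrm iP]\|_2=1$. By Hölder's inequality, each function of $\alpha$ in the supremum (2) is convex, and each is continuous. So $\kappa$ is convex and lower semicontinuous. The upper bound then gives $\kappa(2)\le1$. A finite, convex, lower semicontinuous function on a closed interval is continuous. Finally, convexity and positivity on $(1,2]$ make $\kappa$ strictly increasing. ∎

### Proof of Proposition 2

Choose $b$ with $\sigma(b)\ne0$. Let $N=2n$, and let $F_1=\frac1N\sum_ie_i\sigma(b)$, with zero incoming weights and the standard basis vectors as outputs. The rule discards some set $J$ of $n$ neurons. For a small constant $\epsilon$, put
$$w=\epsilon n^{-1/2}\sum_{i\in J}e_i,\qquad F_2(z)=\sigma(t_*+\langle w,z\rangle).$$
Then $\|w\|=\epsilon$, and Assumption 2 holds. Pruning changes $\langle w,z\rangle$ from $\epsilon\sigma(b)/(2\sqrt n)$ to $0$. Since $\sigma'(t_*)\neq0$, the discrepancy is at least $c/n$. ∎

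## Proof of Technical Lemmas

### Proof of Lemma 2

Let $\Pi$ be the projection onto the polytope $V\cap[-1,1]^k$. It is odd, $1$-Lipschitz and piecewise affine. At almost every point, with image $y$, its Jacobian is the orthogonal projection onto
$$\{u\in V:\ u_i=0\text{ whenever }|y_i|=1\}.$$
Let $Z$ be the number of coordinates with $|y_i|=1$. Gaussian integration by parts gives
$$k\ge\mathbb E\|g\|_1\ge\mathbb E\langle g,\Pi(4g)\rangle\ge4\,(\dim V-\mathbb EZ).$$
Thus $\mathbb EZ\ge k/2$. By symmetry, the number of coordinates equal to $-1$ has mean at least $k/4$. It is at most $k$, so it is at least $k/8$ with probability at least $1/7$.

For a unit vector $u$, the variable $X=\langle u,y\rangle$ is a $4$-Lipschitz function of $g$ with mean zero. The Gaussian Poincaré inequality gives $\mathbb EX^2\le16$ and $\operatorname{Var}(X^2)\le64\,\mathbb EX^2$. Hence $\mathbb EX^4\le1280$. After conditioning, $\mathbb EX^4\le7\cdot1280<10^4$. Apply this to each coordinate of $\sum_iy_i\xi_i$, and add the squared coordinates using Minkowski's inequality in $L^2$. ∎

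### Proof of Lemma 3

Choose $r$ with $\kappa(\alpha)R<r<\rho$. Apply Cauchy's formula entrywise on the rectangle with corners $\pm(B+2R)\pm\mathrm ir$. It suffices to bound, uniformly for $\zeta$ on its boundary, the norm of the matrix
$$(M_\zeta)_{ji}=(\zeta-b_i-P_{ji})^{-1}.$$

On the vertical sides, $|\zeta-b_i|\ge2R$. Expand $(M_\zeta)_{ji}=\sum_{l\ge0}P_{ji}^l(\zeta-b_i)^{-l-1}$. By Lemma 1, the $l$-th term has norm at most $R^l(2R)^{-l-1}$. Hence $\|M_\zeta\|_p\le1/R$.

On the top side,
$$M_\zeta=-\mathrm i\int_0^\infty e^{\mathrm i\omega\zeta}\exp[-\mathrm i\omega(P+b)]\,d\omega .$$
The biases only multiply columns by phases, which leaves the singular values unchanged. By (2),
$$\|M_\zeta\|_p\le\int_0^\infty e^{-\omega r+\kappa(\alpha)\omega R}\,d\omega=\frac1{r-\kappa(\alpha)R}.$$
The bottom side follows by complex conjugation. ∎

### Proof of Lemma 4

**The matrices.** By (2) there is a real matrix $G$, which we may take to be $q\times q$, such that
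$$\Lambda=\log\|\exp[\mathrm iG]\|_p\quad\text{and}\quad\tau=\gamma_2(G)/R\quad\text{satisfy}\quad\Lambda/\tau>\rho .$$
For $\mathbf j,\mathbf k\in\{1,\dots,q\}^J$, put $G_J(\mathbf j,\mathbf k)=\sum_{l=1}^JG(j_l,k_l)$. Then $\exp[\mathrm iG_J]$ is a Kronecker power, and its norm is $e^{\Lambda J}$.

An optimal factorization of $G$ can be taken in $\mathbb R^q$. Concatenating copies of it shows that, for $|\omega|\ge\tau J$, the matrix $G_J/\omega$ factors in $\mathbb R^{qJ}$ through vectors of norm at most $\sqrt R$.

**The parameters.** Fix $r$ with $\rho<r<\Lambda/\tau$. For some real $t_0$, the function $\sigma$ has no holomorphic extension to the rectangle
$$\mathcal R=\{t+\mathrm iy:\ |t-t_0|<1,\ |y|<r\},$$
since otherwise the extensions would glue to the whole strip. Translating $\sigma$ only changes $T$, so assume $t_0=0$. Choose $Y>r$ large and $\eta>0$ small so that $\Lambda'=\Lambda-(3R^2+3)\eta$ satisfies
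$$(1-r/Y)\Lambda'>\tau r+\eta. \tag{11}$$
Choose $T\ge1$ with $e^{\eta T^2/4}\ge q^2$. Suppose the lemma fails for these parameters. Then, for all large $J$,
$$\|\sigma[G_J/\omega+b]\|_p\le e^{\eta J}\qquad\text{whenever }|\omega|\ge\tau J\text{ and }|b|\le T. \tag{12}$$
We will extend $\sigma$ to $\mathcal R$, which is a contradiction.

**Fourier decay.** Let $\tilde\sigma$ be a compactly supported Lipschitz function that equals $\sigma$ on $[-T-R,T+R]$. Put
$$\psi_K(t)=e^{-\eta Kt^2},\qquad f_K=\tilde\sigma\psi_K,\qquad \hat f_K(\omega)=\int f_K(t)e^{-\mathrm i\omega t}\,dt .$$
Let $K$ be large, $J\in\{K,3K\}$, $|\omega|\ge\tau J$ and $P=G_J/\omega$. A change of variables in each entry gives
$$\hat f_K(\omega)\exp[\mathrm iG_J]=\int_{\mathbb R}\psi_K[P+b]\odot\tilde\sigma[P+b]\;e^{-\mathrm i\omega b}\,db. \tag{13}$$
Expanding the exponential and using Lemma 1,
$$\gamma_2(\psi_K[P+b])\le e^{\eta K(-b^2+2|b|R+R^2)}\le e^{\eta K(3R^2-b^2/2)} .$$
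For $|b|\le T$, (12) gives $\|\tilde\sigma[P+b]\|_p\le e^{3\eta K}$. For $|b|>T$, boundedness of the entries gives
$$\|\tilde\sigma[P+b]\|_p\le q^{J/2}\|\tilde\sigma[P+b]\|_2\le Cq^{2K}\le Ce^{\eta Kb^2/4}.$$
In both cases the integrand in (13) has norm at most $Ce^{(\Lambda-\Lambda')K}e^{-\eta b^2/4}$. Hence
$$|\hat f_K(\omega)|\le Ce^{(\Lambda-\Lambda')K-\Lambda J}.$$

Use $J=K$ for $\tau K\le|\omega|\le3\tau K$, and $J=3K$ for $3\tau K\le|\omega|\le e^{2\Lambda K}$. On the remaining frequencies, Cauchy–Schwarz and Plancherel bound the integral of $|\hat f_K|$ by $C\|f_K'\|_{L^2}e^{-\Lambda K}\le CKe^{-\Lambda K}$. Altogether,
$$\int_{|\omega|\ge\tau K}|\hat f_K(\omega)|\,d\omega\le CKe^{-\Lambda'K}. \tag{14}$$

**Analytic continuation.** Define the entire functions
$$u_K(\zeta)=\frac1{2\pi}\int_{-\tau K}^{\tau K}\hat f_K(\omega)e^{\mathrm i\omega\zeta}\,d\omega,\qquad D_K=u_{K+1}-\psi_1u_K .$$
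By (14) and Fourier inversion, $|u_K-f_K|\le CKe^{-\Lambda'K}$ on $\mathbb R$. Since $f_{K+1}=\psi_1f_K$, the same bound holds for $|D_K|$ on $\mathbb R$. Directly from the definition, $|D_K|\le CKe^{\tau KY}$ on the strip $|\operatorname{Im}\zeta|\le Y$. The three-lines theorem then gives, for $|\operatorname{Im}\zeta|\le r$,
$$|D_K(\zeta)|\le CK\exp\big(K\,[\tau r-(1-r/Y)\Lambda']\big).$$
On $\mathcal R$ we have $|1/\psi_{K+1}|\le e^{\eta(K+1)}$, and
$$\frac{u_{K+1}}{\psi_{K+1}}-\frac{u_K}{\psi_K}=\frac{D_K}{\psi_{K+1}} .$$
By (11), these differences are uniformly summable on $\mathcal R$. So $u_K/\psi_K$ converges to a holomorphic function there. On $(-1,1)$,
$$|u_K/\psi_K-\sigma|\le CKe^{(\eta-\Lambda')K}\to0 .$$
The limit therefore extends $\sigma$ to $\mathcal R$, a contradiction. ∎
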